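# AN EFFICIENT STOPPING RULE FOR ASSIGNED WASSERSTEIN RISK ON ANY BOUNDED METRIC SPACE

Claude

*Autonomous unpublished manuscript*

Independent observations are drawn from an unknown distribution $\mu$ on a complete separable metric space of diameter at most 1. Let $n_w^*$ be the smallest sample size at which the empirical measure has expected 1-Wasserstein error at most $w$. This number depends on $\mu$, and in general there is no asymptotic formula from which to estimate it. For every $\varepsilon>0$ we construct a randomized sequential procedure with risk at most $(1+\varepsilon)w$ and expected sample size at most $n_w^*+C(\varepsilon)/w$. Nothing is assumed about $\mu$, and $C(\varepsilon)$ does not depend on the space or its dimension. The main step is a forecast of the risk at sample size $N$ from $\varepsilon N$ observations, with relative error $\varepsilon$ apart from a term $C(\varepsilon)/N$. The constants are very large, and the procedure is not intended for computation.

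*AMS subject classifications.* Primary 62L12; secondary 62G05, 60B10.

*Key words and phrases.* Stopping rule, assigned risk, asymptotic efficiency, empirical measure, Wasserstein distance.

## 1. Introduction and summary.

Let $X_1,X_2,\ldots$ be independent with unknown distribution $\mu$ on a complete separable metric space $(\mathcal X,d)$ of diameter at most 1. Write $\mu_n$ for the empirical measure of the first $n$ observations. We measure error by the 1-Wasserstein distance

$$W(\nu,\mu)=\sup\{\nu f-\mu f:\ f\text{ is 1-Lipschitz}\},\tag{1.1}$$

and put

$$r_n=EW(\mu_n,\mu),\qquad n_w^*=\min\{n\ge1:r_n\le w\}.\tag{1.2}$$

A statistician who knew the sequence $r_n$ and wanted risk $w$ would take $n_w^*$ observations. We ask whether a stopping rule can do as well with no information about $\mu$.

Martinsek (1992) answered the corresponding question for kernel density estimates and integrated squared error, following the approach of Chow and Robbins (1965). For a smooth density the risk has an expansion involving one unknown functional. His rule estimates that functional and is efficient as $w\to0$ for each fixed density. Kundu and Martinsek (1997) treated $L_1$ loss. For such losses prior information matters: Efromovich (1995) showed that sharp adaptation with assigned integrated squared risk is possible only over a range of smoothness of the form $(\gamma,2\gamma]$.

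The weaker loss (1.1) makes sense for every distribution, but it offers no general expansion to estimate. For the uniform law on a cube of dimension $k\ge3$, $r_n$ is asymptotic to a multiple of $n^{-1/k}$ [see Goldman and Trevisan (2021)]. For other laws the apparent exponent can change repeatedly with $n$ [Weed and Bach (2019)]. General bounds go back to Dudley (1969), and Boedihardjo (2025) describes $r_n$ up to logarithmic factors. Maurer (2022) and Figueiredo, Adams and Laurenti (2026) give upper bounds computed from the data. Genans and Wintenberger (2026) estimate the related error of the optimally reweighted sample.

Splitting the sample determines the risk within a factor of 2, since the expected distance between two independent empirical measures lies in $[r_n,2r_n]$. That is not enough for efficiency. On the cube, a factor of 2 in risk is a factor of $2^k$ in sample size.

Our rule is based on a forecast $\hat r_N$ of $r_N$, supplied by Theorem 2 below. Fix $0<\varepsilon\le1$, and put $\alpha=\varepsilon/20$ and $w'=(1+10\alpha)w$. Let $N_1=\lceil C_1/w\rceil$, where $C_1$ is a large constant depending on $\varepsilon$, and let $N_{i+1}=\lceil(1+\alpha)N_i\rceil$. At stage $i$, compute $\hat r_{N_i}$ from at most $\alpha^2N_i$ new observations. Define

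$$I=\text{first }i\text{ such that }\hat r_{N_i}\le(1+\alpha)w'.\tag{1.3}$$

Then take $N_I$ further observations and report their empirical measure $\hat\mu$. Let $T_w$ be the total number of observations, including those used for forecasting.

**THEOREM 1.** *For each $0<\varepsilon\le1$ there is a constant $C(\varepsilon)$ such that, for every complete separable metric space of diameter at most 1, every distribution $\mu$ on it and every $0<w\le1$,*

$$EW(\hat\mu,\mu)\le(1+\varepsilon)w\tag{1.4}$$

*and*

$$ET_w\le n_w^*+C(\varepsilon)/w.\tag{1.5}$$

If $\mu$ is not a point mass, Lemma 1 shows that $n_w^*$ is at least a positive multiple of $w^{-2}$. Let $\varepsilon$ decrease with $w$ so slowly that $wC(\varepsilon)\to0$. We then have one family of procedures for which

$$\limsup_{w\to0}\frac{EW(\hat\mu,\mu)}{w}\le1,\qquad \limsup_{w\to0}\frac{ET_w}{n_w^*}\le1\tag{1.6}$$

for every such $\mu$ on every such space. These are one-sided counterparts of (1.18) and (1.16) in Martinsek (1992). Running the procedure at $w/(1+\varepsilon)$ makes the risk at most $w$, with $n^*_{w/(1+\varepsilon)}$ as the benchmark.

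**THEOREM 2.** *For each $0<\varepsilon\le1$ and $N\ge1$ there is a randomized statistic $\hat r_N$, using only the mutual distances of at most $\varepsilon N$ observations, such that for all spaces and distributions as in Theorem 1,*

$$E|\hat r_N-r_N|\le\varepsilon r_N+C(\varepsilon)/N\tag{1.7}$$

*and*

$$r_N\,P\{\hat r_N<(1-\varepsilon)r_N\}\le C(\varepsilon)/N.\tag{1.8}$$

**REMARK.** A term of order $1/w$ in (1.5) is necessary. Take $\mathcal X=\{0,1\}$, $w\le1/100$, and any procedure whose risk is always at most $2w$. Let $t$ be its expected sample size under $\delta_0$, for which $n_w^*=1$. With probability at least $1/2$ it stops by time $4t$ and reports a measure within $8w$ of $\delta_0$. If mass $20w$ is moved to 1, its risk is therefore at least $6w(1-20w)^{4t}$. This forces $t$ to be at least a multiple of $1/w$.

The benchmark throughout is the empirical measure, and we do not claim that it is the best estimator. The constant $C(\varepsilon)$ comes from nested pigeonhole arguments and is far too large for practical use.

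For the discrete metric, forecasting of this kind belongs to the work of Good and Toulmin (1956), Orlitsky, Suresh and Wu (2016) and Valiant and Valiant (2016). There the loss is a sum over symbols. In a general space, mass moves over many distances at once, and these movements interact.

The proof separates a coarse part of the problem, which is nearly Gaussian, from local matching problems, whose values can be extrapolated. The extrapolation is so noisy that it can be performed for only a small family of coarse test functions. The central step is to show that a small family suffices.

Several devices are borrowed. Lemma 4 uses local approximation of matchings [cf. Nguyen and Onak (2008)], estimation of subgraph counts [cf. Klusowski and Wu (2018)], the fingerprint method of Kleitman and Winston (1982), and the relation between random greedy independent sets and vertex covers [cf. Veldt (2024)]. The reduction to a small family combines an energy argument in the manner of Szemerédi (1978) with averaging over random partitions, as in Lee and Naor (2005).

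## 2. Proof of Theorem 2.

Five lemmas precede the construction. Fix $N$, and write $R(n)=nr_n$, $R(0)=0$ and $R=R(N)$. Put

$$\Pi=\sum_{i\le N}\delta_{X_i},\qquad \Lambda=N\mu,\qquad \xi=\Pi-\Lambda.$$

For a finite signed measure $\eta$, let $\|\eta\|=\sup_f\eta(f-\mu f)$, the supremum being over 1-Lipschitz $f$. Thus $R=E\|\xi\|$. By Jensen's inequality, $R(n)$ is nondecreasing and $r_n$ is nonincreasing.

The letter $C$ denotes absolute constants, and $C'$ denotes constants that depend on stated parameters. Ties are broken by a fixed rule, and sample points are counted with multiplicity.

**LEMMA 1.** *Let $\bar d_j=Ed(X_{j+1},\{X_1,\ldots,X_j\})$. For $1\le j\le N$,*

$$\bar d_j\le CR/\sqrt{jN}.$$

**PROOF.** Taking the distance to the sample as $f$ in (1.1) gives $\bar d_j\le R/j$. This settles $j\ge N/16$.

Let $2\le j<N/16$ and take an independent sample $Y_1,\ldots,Y_j$. Let $t_i$ be the distance from $Y_i$ to the other $Y$'s, and put $\varphi_i=(t_i/2-d(\cdot,Y_i))_+$. The sets $\{\varphi_i>0\}$ are disjoint, and every sum $\sum\pm\varphi_i$ is 1-Lipschitz. Form $b=\lfloor N/(16j)\rfloor$ blocks of $16j$ of the $X$'s. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give

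$$R\ge\sum_iE\Big|\sum_{l\le N}(\varphi_i(X_l)-\mu\varphi_i)\Big|\ge C^{-1}\sqrt b\sum_iE\max_{l\le16j}(\varphi_i(X_l)-\mu\varphi_i).$$

Now $E\max_l\varphi_i(X_l)\ge\bar d_{j-1}/2-\bar d_{16j}$. Also, $2\varphi_i(x)$ is at most the increase in the distance from $x$ to the $Y$'s when $Y_i$ is removed. So $E\mu\varphi_i\le(\bar d_{j-1}-\bar d_j)/2$, and hence

$$\sqrt j\,\bar d_j\le\tfrac12\sqrt{16j}\,\bar d_{16j}+CR/\sqrt N.$$

Maximizing over $j$ proves the lemma for $j\ge2$. The triangle inequality for $X_1,X_2,X_3$ gives $\bar d_1\le2\bar d_2$. □

We use the following theorem of Bobkov (2018); see also Bonis (2020), equation (1). The normalized sum of $n$ i.i.d. standardized variables $Z_i$ can be coupled with a standard normal variable at $L_5$ distance at most $C(E|Z_1|^7)^{1/5}n^{-1/2}$. Splitting a Poisson variable $P$ of mean $\lambda$ into $\lceil\lambda\rceil$ summands gives a standard normal $g$ with

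$$E|P-\lambda-\sqrt\lambda\,g|^5\le C.\tag{2.1}$$

For $\lambda\le1$ this is trivial.

For a sample $S$ from $\mu$, put $\Gamma(S)=E[\|\sum_{s\in S}\zeta_s\delta_s\|\mid S]$. Here the $\zeta_s$ are independent and symmetric, with $P(|\zeta_s|>t)=\min(1,t^{-5})$. Suppose that, given $S$, the variables $\eta_s$ are independent and centered with $E|\eta_s|^5\le1$. Symmetrization and the contraction principle give

$$E\Big[\Big\|\sum_s\eta_s\delta_s\Big\|\,\Big|\,S\Big]\le2\Gamma(S).\tag{2.2}$$

**LEMMA 2.** *If $S$ has size $m\le N$, then $R(m)+E\Gamma(S)\le C(m/N)^{1/4}R$.*

**PROOF.** Let $\beta=\max_{1\le k\le N}k^{-1/4}R(k)$. Write $|\zeta_s|=\int_0^\infty1\{|\zeta_s|>t\}\,dt$ and remove the random signs at the cost of a factor 2. This gives

$$E\Gamma(S)\le2\beta\int_0^\infty\big(|S|\min(1,t^{-5})\big)^{1/4}dt=10\beta|S|^{1/4}.\tag{2.3}$$

It remains to bound $\beta$.

Let $\xi_t$ be a compensated Poisson process of intensity $t\mu$, with $t$ a positive integer. The two monotonicity properties above imply $R(t)/2\le E\|\xi_t\|\le3R(t)/2$. Move every point to its nearest neighbor in an independent sample $S'$ of size $M\le N$, and let $p_s$ be the $\mu$-mass sent to $s$. By (2.1)–(2.3),

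$$\big|E\|\xi_t\|-\sqrt t\,G\big|\le C\beta M^{1/4}+2t\bar d_M,\qquad G=E\Big\|\sum_sg_s\sqrt{p_s}\,\delta_s\Big\|.$$

Use this at $t=m$ and at $t=\lceil\sqrt{mN}\rceil$, with $M=\lceil\kappa m\rceil$ and $m\ge1/\kappa$. Eliminating $G$ and applying Lemma 1, we obtain

$$R(m)\le C\beta(\kappa m)^{1/4}+C\kappa^{-1/2}(m/N)^{1/4}R.$$

Choose an absolute $\kappa\in(0,1)$ for which the first term is at most $\beta m^{1/4}/2$. For $m<1/\kappa$ we have $R(m)\le m\bar d_1\le CR/\sqrt N$. Thus $\beta\le\beta/2+CN^{-1/4}R$. □

When $|S|$ is a power of 2, let $S_i$ consist of its first $\max(1,2^{-i}|S|)$ points. Let $\mathcal N(S,t)$ be the least number of sets of uniform diameter at most $t$ that cover the 2-Lipschitz functions $S\to[0,1]$. These sets may be taken closed and convex.

**LEMMA 3.** *Let $|S|\le N$ be a power of 2. There are a statistic $H(S)$ and sets $Z_t\subset S$, decreasing in $t$, such that every point of $S$ is within $2t$ of $Z_t$, and*

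$$\int_0^2|Z_t|\,dt+\int_0^\infty\log\mathcal N(S,t)\,dt\le CH(S),\qquad EH(S)\le1+C(|S|/N)^{1/2}R.$$

**PROOF.** The parent of $y\in S_{i-1}\setminus S_i$ is its nearest neighbor in $S_i$, at distance $D_y$. Write $i_y=i$ and $H=1+\sum_yi_y^2D_y$. Lemma 1 gives the bound on $EH$.

Let $Z_t$ contain the first point and all $y$ with $i_y^2D_y>t$. Following parents from any point, one reaches $Z_t$ within distance $t\sum i^{-2}<2t$.

Record $\lfloor v(y)/t\rfloor$ for $y\in Z_t$. Two 2-Lipschitz functions with the same record differ by at most $9t$. The first point has at most $1+1/t$ possible entries. Any other $y\in Z_t$ has at most $C(1+D_y/t)$, given the entry at its next ancestor in $Z_t$. Take logarithms and integrate, noting that $\mathcal N(S,t)=1$ for $t\ge1$. □

Next consider a bipartite graph on $n$ labeled vertices, with known sides and prices $\omega(x)\in(0,1]$, and unknown weights $\psi(x,y)\in[0,1]$. Its edges are the pairs of positive weight. Put

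$$\operatorname{val}(\psi)=\min\Big\{\sum_x\omega(x)u(x):\ u\ge0,\ u(x)+u(y)\ge\psi(x,y)\Big\}.$$

Deleting a vertex changes this value by at most 1.

**LEMMA 4.** *Let $p,\kappa\in(0,1)$. One can choose at most $pn$ vertices at random, independently of $\psi$, and use the weights among them to estimate $\operatorname{val}(\psi)$ within $\kappa n$. The failure probability is at most $C'e^{-n/C'}$, where $C'=C'(p,\kappa)$.*

**PROOF.** It suffices to obtain error $C\kappa n$ for large $n$. We may assume that $1/\kappa$ is an integer and that the weights are multiples of $\kappa$. A *sample* contains each vertex independently with probability $p_0=p/5$. We use three independent samples and at most $p_0n$ further uniform draws, and give up if the budget is exceeded. "With high probability" refers to a bound of the stated form.

*Step 1: sparse graphs.* Given $D_0\ge1$, we find $L_*$ such that one sample suffices for any graph $G$ on at most $n$ vertices with

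$$\sum_x\min(\deg x,L_*)\le D_0n.\tag{2.4}$$

Constants in this step depend only on $D_0,p,\kappa$.

Put $D=\lceil D_0/\kappa\rceil$ and ignore the at most $\kappa n$ vertices of degree above $D$. On the remaining graph, val is the minimum over $u\in[0,1]^V$ of

$$\sum_x\omega(x)u(x)+\sum_{\text{edges }xy}(\psi(x,y)-u(x)-u(y))_+.$$

The average of $T$ projected subgradient iterates has error at most $(D+1)n/\sqrt T$. So val is within $2\kappa n$ of a sum $\sum_x\phi(x)$ of bounded local terms. Each $\phi(x)$ is found by starting at $x$ and asking a bounded number of times for the weighted neighbor list of a vertex already reached. The answer is "many" if its degree exceeds $D$, and $\phi(x)=0$ if this is the first answer.

Sum over the possible answers. Write the indicator of "many" as 1 minus the indicators of the lists of length at most $D$. This gives

$$\sum_x\phi(x)=\sum_{U_0\subset U}c(U_0,U)\,1\{j(U_0,U)=0\}.$$

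Here $U_0$ is connected, each vertex of $U\setminus U_0$ has a neighbor in $U_0$, and $|U|\le k$ for a constant $k$. The number $j(U_0,U)$ counts the neighbors of $U_0$ outside $U$. The coefficients are bounded, and depend on the weights only through edges in $U$ that meet $U_0$.

For each $\eta>0$ there is a finitely supported $h$ with

$$|Eh(\operatorname{Bin}(j,p_0))-1\{j=0\}|\le\eta(1+j)^{-k-2}\quad\text{for all }j\ge0.$$

Otherwise the Hahn–Banach theorem would give a nonzero sequence $a_j$ of polynomial growth that annihilates every $\binom jl(1-p_0)^j$. All derivatives of $\sum a_jz^j$ would then vanish at $1-p_0$, which is impossible.

On the sampled graph compute

$$\Psi=\sum_{U_0\subset U}c(U_0,U)\,p_0^{-|U|}\,h(j(U_0,U)).$$

In $G$, a given vertex belongs to $U_0$ for at most $C'(1+j)^k$ pairs with $j$ outside neighbors. For small $\eta$, therefore, $E\Psi$ is within $\kappa n$ of $\sum_x\phi(x)$. In a nonzero term of $\Psi$, the vertices of $U_0$ have bounded degree. Hence deleting a vertex $x$ from any graph changes $\Psi$ by at most $C_2(1+\deg x)$, for a constant $C_2\ge1$.

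To obtain concentration we remove large degrees. Put $L_1=D$, $L_{i+1}=\lceil C_2(1+L_i)D_0/\kappa\rceil$, $J=\lceil3C_2D_0/\kappa\rceil$ and $L_*=L_{J+1}$. Call a set of sampled vertices *$i$-admissible* if its size is at most $D_0n/L_{i+1}$ and, after its deletion from the sampled graph,

$$\sum_x(\deg x-L_i)_+\le\kappa n/C_2.$$

Two $i$-admissible deletions give values of $\Psi$ within $4\kappa n$ of each other, as one sees by deleting their union.

By (2.4), for at least two thirds of the indices $i\le J$, the $G$-degrees in $(L_i,L_{i+1}]$ sum to at most $\kappa n/C_2$. For such $i$, the sampled vertices of $G$-degree above $L_{i+1}$ form an admissible set. Deleting them leaves a sample from a fixed graph of bounded degree, whose value is within $\kappa n$ of that of $G$. McDiarmid's inequality applies to $\Psi$ on this sample.

For each $i$, compute $\Psi$ after any $i$-admissible deletion, using 0 if there is none. The median over $i$ is the required estimate.

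*Step 2: trimming.* Given a graph and $\Delta\ge1$, put $\delta=\min(p_0,\kappa/\Delta)$. Draw $\lfloor\delta n\rfloor$ independent uniform vertices $z_i$. Let $0<\beta\le\delta/4$, and fix a set of at most $\beta n$ steps to be skipped. Start with all vertices in $K$. At each unskipped step with $z_i\in K$, delete the neighbors of $z_i$ from $K$.

We use a standard consequence of exponential supermartingales. If $J_i\in[0,L]$ are adapted with conditional means $m_i$, then each of

$$\sum J_i>2\sum m_i+x,\qquad \sum m_i>2\sum J_i+x\tag{2.5}$$

has probability at most $e^{-x/(2L)}$. Apply this with $x=n$ to the numbers of vertices deleted, truncated at $L_*$. Their sum is at most $n$, and degrees in $K$ only decrease. So the final graph on $K$ satisfies (2.4) with $D_0=12/\delta$, except with probability $e^{-n/(2L_*)}$.

Now suppose that deleting some set $Z$ of at most $C\kappa n$ vertices leaves maximum degree at most $\Delta$. We claim that with high probability some choice of skipped steps leaves $|K^c|\le C\kappa n$. The constants in this probability may depend on $\beta$.

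Let $L$ be a large absolute multiple of $1/\beta$. Call a vertex of $K\setminus Z$ *heavy* if it has more than $L$ neighbors in $K\cap Z$, and *light* otherwise. Skip step $i$ if $z_i\in K\cap Z$ and either $i\le\beta n/2$ or $z_i$ has more than $L$ light neighbors.

Before step $i$, let $h_i$ count the heavy vertices, and let $e_i$ count the edges from light vertices to $K\cap Z$. At most $|Z|$ vertices of $Z$ can be deleted, so (2.5) gives

$$\sum_i(e_i+Lh_i)\le C\kappa n^2$$

with high probability. This has three consequences.

- Since $h_i$ decreases, at most $C\kappa n$ vertices are heavy after the first $\beta n/2$ steps.
- A later step is skipped with conditional probability at most $e_i/(Ln)$. By (2.5), at most $\beta n$ steps are skipped in all.
- A vertex of $Z$ deletes at most $L$ light vertices, and the conditional mean at step $i$ is at most $e_i/n$. By (2.5), the total is at most $C\kappa n$.

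Vertices outside $Z$ delete at most $\delta n\Delta\le\kappa n$ vertices outside $Z$. The claim follows.

*Step 3: reduction to a nearly sparse graph.* A list of vertices $z$ with labels $l_z\in\{0,\kappa,\ldots,1\}$ defines

$$\bar u(x)=\max_z(\psi(x,z)-l_z)_+,\qquad\bar\psi(x,y)=(\psi(x,y)-\bar u(x)-\bar u(y))_+.$$

The maximum is over listed vertices on the side opposite $x$, and is 0 if there are none. For every list,

$$\operatorname{val}(\psi)\le\sum\omega\bar u+\operatorname{val}(\bar\psi).\tag{2.6}$$

Let $\beta(\cdot)$ be any positive function. We construct a finite set of numbers $\Delta$, depending only on $p,\kappa,\beta(\cdot)$, with the following property. With high probability, for one of these $\Delta$ there is a list of at most $\beta(\Delta)n$ vertices from the first two samples such that:

- the two sides of (2.6) differ by at most $C\kappa n$;
- the graph of $\bar\psi$ has maximum degree at most $\Delta$ after $C\kappa n$ vertices are deleted.

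Consider any functions $\varphi_z$ on the vertices, indexed by vertices, with values in $\{0,\kappa,\ldots,1\}$. Build their maximum greedily, always adding the sampled $z$ that raises it at the most places. Let $\varphi^\Delta$ be the result when no sampled $z$ raises more than $\Delta$ values. It uses at most $n/(\kappa\Delta)$ vertices.

For a large constant $\Delta_0$, with high probability at most $\kappa n$ vertices of the whole graph raise $\varphi^\Delta$ at more than $\Delta$ places, simultaneously for all $\Delta\ge\Delta_0$. Indeed, for a fixed list, the $\lceil\kappa n\rceil$ best additions are all missed with probability at most $e^{-p_0\kappa n}$. Take a union bound over sets of at most $n/(\kappa\Delta_0)$ vertices. Moreover, among $\kappa^{-2}+1$ increasing thresholds, two consecutive ones give functions that differ at no more than $\kappa n$ places.

Let $u$ be optimal for $\psi$, rounded up to multiples of $\kappa$. Apply the greedy construction to the first sample, with $\varphi_y=(\psi(\cdot,y)-u(y))_+$ for right vertices $y$. Let $\Delta_j<\Delta_{j+1}$ be the consecutive thresholds obtained. On the left put $\bar u=\varphi^{\Delta_{j+1}}$, so that $\bar u\le u$ there. After discarding $3\kappa n$ vertices, every left $x$ has at most $\Delta_j/\kappa$ partners $y$ with

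$$\psi(x,y)>\bar u(x)+u(y).$$

Apply the construction to the second sample, with $\varphi_x=(\psi(x,\cdot)-\bar u(x))_+$ for undiscarded left vertices and $\varphi_x=0$ otherwise. Start the thresholds at $\Delta'_0=\Delta_j/\kappa^3$, and let $\Delta'_l<\Delta'_{l+1}$ be the consecutive pair obtained. On the right put $\bar u=\varphi^{\Delta'_{l+1}}$.

Then $\bar u>u$ at no more than $(n/(\kappa\Delta_0'))(\Delta_j/\kappa)=\kappa n$ undiscarded vertices. Since $(u-\bar u)_+$ is feasible for $\bar\psi$, the first property holds. After $2\kappa n$ more vertices are discarded, $\bar\psi$ has at most $\Delta_l'n$ edges. This gives the second property with $\Delta=\Delta_l'/\kappa$. The list is short enough if every $\Delta'_{l+1}$ exceeds $2/(\kappa\beta(\Delta'_l/\kappa))$, and $\Delta_{j+1}$ exceeds all the thresholds $\Delta'$ attached to $\Delta_j$.

*Step 4: the estimate.* For each $\Delta$, each list of at most $\beta(\Delta)n$ vertices from the first two samples, and each set of at most $\beta(\Delta)n$ skipped steps, trim the graph of $\bar\psi$. Use the third sample to estimate

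$$\sum\omega\bar u+|K^c|+\operatorname{val}(\bar\psi|_K).\tag{2.7}$$

The first two terms are estimated by rescaled sample sums, and the last by Step 1. All of this uses only weights among the chosen vertices.

For each choice, the error is at most $C\kappa n$ except with probability $C'_\Delta e^{-n/C'_\Delta}$, where $C'_\Delta$ does not depend on $\beta$. Choose $\beta(\Delta)$ small enough for a union bound over the choices. Every value of (2.7) is at least $\operatorname{val}(\psi)$. By Steps 2 and 3, with high probability one is at most $\operatorname{val}(\psi)+C\kappa n$. The smallest estimate therefore has the required accuracy. □

For a Borel set $q$, write $\Pi_q,\Lambda_q$ for the restrictions of $\Pi,\Lambda$. Given Borel functions $c,h^+,h^-$, define

$$U=\inf_\gamma\Big\{\int c\,d\gamma+(\Pi_q-\gamma_1)h^++(\Lambda_q-\gamma_2)h^-\Big\},\tag{2.8}$$

where $\gamma\ge0$ has marginals $\gamma_1\le\Pi_q$ and $\gamma_2\le\Lambda_q$. This is a transport problem with charges for unmatched mass.

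**LEMMA 5.** *Let $A$ be a positive integer and $\kappa>0$. Suppose $q,c,h^\pm$ are known, with $c\ge-1$ and $|h^\pm|\le1$. There is a randomized statistic $\hat V$ of a Poisson sample of intensity $\Lambda/A$ such that each of $|U-EU|$ and $|\hat V-EU|$ exceeds $\kappa\Lambda(q)+x$ with probability at most $C'e^{-x/C'}$, for all $x\ge0$. Here $C'=C'(A,\kappa)$.*

**PROOF.** Put $\lambda=\Lambda(q)$, which we may assume positive. We have $U=\Pi_qh^++\Lambda_qh^--3M$, where

$$M=\sup_\gamma\int\psi\,d\gamma,\qquad\psi(x,y)=\tfrac13(h^+(x)+h^-(y)-c(x,y))_+\in[0,1].$$

Adding a point changes $U$ by at most 4. Bernstein's inequality for $\Pi(q)$, and McDiarmid's inequality given $\Pi(q)$, prove the assertion about $U$. The linear terms of $EU$ are estimated by rescaled sample sums, so it remains to estimate $EM$.

Suppose $n$ observed points fall in $q$. They are i.i.d. from $\mu_q=\Lambda_q/\lambda$. Put $m=An$, and let $M_m$ be the value of $M$ with $m$ points from $\mu_q$ and second marginal bound $m\mu_q$. Then $|EM-EM_m|\le\sqrt\lambda+2|m-\lambda|$. By duality,

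$$M_m=\min_{u\in[0,1]^m}\Big\{\sum_iu_i+m\int\max_i(\psi(X_i,y)-u_i)_+\,d\mu_q(y)\Big\}.$$

Replace $\mu_q$ by the empirical measure of $bm$ further points. Rounding $u$ to a grid and applying Hoeffding's inequality shows that the mean changes by at most $C\kappa m$, for a large integer $b=b(\kappa)$.

The new quantity is val for a graph with prices 1 and $1/b$, and it is concentrated by McDiarmid's inequality. Apply Lemma 4 with fraction $1/((1+b)A)$ and accuracy $\kappa/(1+b)$, identifying the inspected vertices with observed points. Truncate the estimate to $[0,m]$. Given $n$, its distance from $EM_m$ exceeds $C\kappa m+x$ with probability at most $C'e^{-x/C'}$. Bernstein's inequality for $m-\lambda$ and a change of $\kappa$ finish the proof. □

**PROOF OF THEOREM 2.** It suffices to prove (1.7) and (1.8) with $C\varepsilon$ in place of $\varepsilon$. From now on $C'$ depends only on $\varepsilon$. For $N\le C'$ we may report 1, so assume that $N$ is large.

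*Step 1: the data and a partition.* Put

$$A=\lceil5/\varepsilon\rceil,\qquad\delta=\varepsilon^4/A^2,\qquad\varepsilon_0=\varepsilon\sqrt\delta.$$

The data are three independent samples. The first, $S$, has size $m$, a power of 2 in $(\delta N/2,\delta N]$. The second and third are Poisson samples of intensity $\Lambda/A$. If the total size would exceed $\varepsilon N$, report 1. This has probability at most $C'/N$ and affects neither conclusion. The sample $\Pi$ is independent of the data and is used only in the proof.

Let $t(x)$ be the power of 2 satisfying

$$t(x)\le N^{-1}+\sum_{i\ge0}2^{-i-1}d(x,S_i)<2t(x),$$

and let $\pi x$ be the point of $Z_{t(x)}$ nearest to $x$. Then

$$d(x,\pi x)\le4t(x),\qquad d(x,S_i)\le2^{i+1}t(x).\tag{2.9}$$

An *atom* is a pair $z=(s_z,t_z)$, where $t_z\in(1/(2N),2]$ is a power of 2 and $s_z\in Z_{t_z}$. We identify it with the set $\{x:(\pi x,t(x))=z\}$. Let $\lambda_z=\Lambda(z)$ and $\Pi_z=\Pi(z)$, and let $P_z$ be its count in the second sample. Put

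$$B=\sum_zt_z(1+\lambda_z),\qquad\hat B=\sum_zt_z(1+AP_z).$$

Lemmas 1 and 3 give

$$\varepsilon_0E\hat B=\varepsilon_0EB\le C\varepsilon(1+R).\tag{2.10}$$

Call a random variable *negligible* if its second moment is at most $C'(1+R)$. The letter $Y$ denotes such a variable, possibly different at each occurrence. Note that $E|Y|\le\varepsilon R+C'$ and that $B-\hat B$ is negligible.

*Step 2: local problems.* Given an integer $L\ge1$, choose the following parameters in order. We call the resulting collection a *scheme*.

1. Choose $M\ge3$ so that $b_z=M+3AP_z$ satisfies
$$E[(\Pi_z+\lambda_z-b_z)_+^2\mid S]\le\varepsilon_0^2L^{-4}.\tag{2.11}$$
This is possible uniformly in $\lambda_z$. Indeed, $\Pi_z+\lambda_z-3AP_z$ has mean $-\lambda_z$ and eighth central moment at most $CA^8(1+\lambda_z)^4$, so its positive part has bounded fourth moment.
2. Choose an integer $K$, and then $\theta>0$, so that $ML^3(K^{-1}+\theta)^{1/2}\le\varepsilon_0$ and $11K\theta\le\varepsilon_0$.
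3. Choose integers $0=i_0<i_1<\cdots<i_K$, as specified in Step 5.
4. Put $\tau=\min(\theta,\varepsilon_02^{-i_K-3})$, and choose $i_*>i_K$, as specified in Step 5.
5. Put $L'=L+\lceil2^{i_*}/\varepsilon_0\rceil$.

Form $\lceil1/\varepsilon_0\rceil$ schemes, starting from $L=1$ and using each $L'$ as the next $L$. Independently and uniformly, draw a scheme, an index $k\in\{0,\ldots,K-1\}$ and a number $u\in[0,1)$. Also draw a random ordered subsample $S'$ of $S$ of size $m2^{-i_*}$. Write $\bar E$ for conditional expectation given the three data samples.

Put $S^*=S_{i_*}\cup S'$, $S^j=S_{i_j}\cup S^*$ and $\rho_j(z)=d(s_z,S^j)+t_z$. We regard $\rho_j$ also as a function of $x\in z$. For nonempty atoms, (2.9) gives

$$t_z\le\rho_j(z)\le2^{i_j+3}t_z,\qquad\rho_j\le\rho_{j+1}.\tag{2.12}$$

The intervals $[e^{(l+u)/\theta},e^{(l+1+u)/\theta})$, $l\in\mathbb Z$, are called *bands*. A band $Q$ has endpoints $Q_-<Q_+$. Two numbers $r,r'>0$ lie in different bands with probability at most $\theta|\log(r/r')|$.

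Let $Q(z)$ be the band containing $\rho_{k+1}(z)$. Partition $\mathcal X$ into *cells* $q$ according to the bands of both $\rho_k$ and $\rho_{k+1}$. Let $q_+$ be the upper endpoint of the first of these bands, and let $Q(q)$ be the second band.

For $s,s'\in S$, let $n(s,s')$ count the points of $S$ within distance $d(s,s')$ of $s$. Give each atom $z$ a set $\mathcal E_z$ of edges $(s_z,s')$ as follows.

- Include every $s'$ with $n(s_z,s')\le L$ and $d(s_z,s')\le4Lt_z$.
- If $d(s_z,S^*)\le8Lt_z$, call $z$ *anchored*, and include the point of $S^*$ nearest to $s_z$.

There are at most $L+1$ edges, each of length at most $8Lt_z$. For $e=(s,s')$ write $\Delta_ev=v(s)-v(s')$.

Put $\tilde d(x,y)=d(x,y)+t(x)+t(y)$, so that $d(\pi x,\pi y)\le4\tilde d(x,y)$. A pair $(x,y)$ is *short* if $\tilde d\le L\min(t(x),t(y))$. It is *regular* if it is short and either $n(\pi x,\pi y)\le L$ or both atoms are anchored.

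Let $\ell=1+\varepsilon_0$, and let $\mathcal L$ be the class of $\ell$-Lipschitz functions $S\to[0,1]$. For $v\in\mathcal L$ define

$$c_v(x,y)=\begin{cases}d(x,y)-v(\pi x)+v(\pi y),&(x,y)\text{ regular},\\9\tilde d(x,y),&\text{otherwise}.\end{cases}$$

On unanchored atoms put $h_v^\pm=4\rho_k$. On anchored atoms put

$$h_v^\pm(x)=\min\Big\{4\rho_k(x),\ \min_{s\in S^*}\big[\ell\,d(x,s)\pm(v(s)-v(\pi x))\big]\Big\}.$$

Let $U_q(v)$ be (2.8) for these functions. On $q$ we have $c_v\ge-8Lq_+$ and $|h_v^\pm|\le8q_+$.

*Step 3: a small family of test functions.* For each band $Q$, define the energy

$$\mathcal D_Q(v)=\sum_{z:Q(z)=Q}\frac{b_z}{t_z}\sum_{e\in\mathcal E_z}(\Delta_ev)^2.$$

The sum $\mathcal D=\sum_Q\mathcal D_Q$ does not depend on $k$ or $u$.

Cover the $(1+11k\theta)$-Lipschitz functions $S\to[0,1]$ by closed convex subsets having uniform diameter at most $\theta Q_-$ on $S_{i_{k+1}}$ and at most $\tau Q_-$ on $S^*$. Choose a minimizer of $\mathcal D_Q$ in each subset, and call the resulting family $\mathcal A_Q$. We can arrange that

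$$|\mathcal A_Q|\le\mathcal N(S_{i_{k+1}},\theta Q_-)\,\mathcal N(S_{i_*},\tau Q_-)\,\mathcal N(S',\tau Q_-).$$

Lemma 3 then gives

$$\sum_QQ_+\log|\mathcal A_Q|\le Ce^{1/\theta}\Big[\frac{H(S_{i_{k+1}})}{\theta}+\frac{H(S_{i_*})+H(S')}{\tau}\Big].\tag{2.13}$$

Call $v\in\mathcal L$ and $a=(a_Q)$ *compatible* if $a_Q\in\mathcal A_Q$ and $|v-a_Q|\le\tau Q_-$ on $S^*$ for every $Q$. Put

$$D(v,a)=\sum_zb_z\sum_{e\in\mathcal E_z}|\Delta_e(v-a_{Q(z)})|.$$

Fix the data, the scheme and $S'$. We claim that every 1-Lipschitz $f:S\to[0,1]$ has modifications $f_0,\ldots,f_{K-1}\in\mathcal L$, not depending on $u$, with $f_k=f$ on $S^k$. Moreover, there are families $a=a(k,u)$ compatible with $f_k$ such that

$$E_{k,u}D(f_k,a)\le C\varepsilon_0\hat B.\tag{2.14}$$

Start with $f_0=f$. Given a $(1+11k\theta)$-Lipschitz $f_k$, let $a_Q$ be the minimizer in a covering set that contains $f_k$. By convexity,

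$$\mathcal D_Q(f_k-a_Q)\le\mathcal D_Q(f_k)-\mathcal D_Q(a_Q).\tag{2.15}$$

For $r>0$, write $a^r$ for $a_Q$ with $r\in Q$. Put $\sigma(s)=d(s,S^{k+1})$. Then $|a^r(s)-f_k(s)|\le\theta r+4\sigma(s)$. Define $f_{k+1}(s)=E_ua^{\sigma(s)}(s)$ if $\sigma(s)>0$, and $f_{k+1}(s)=f_k(s)$ otherwise. With $\sigma=\sigma(s)$,

$$|E_ua^r(s)-f_{k+1}(s)|\le(\theta r+9\sigma)\min\{1,\theta|\log(r/\sigma)|\}.\tag{2.16}$$

The right side is at most $11\theta(r-\sigma)$ if $\sigma\le r$. It is at most $90L\theta(\sigma-r)$ if $r<\sigma\le9Lr$.

For two points with $\sigma(s)\le\sigma(s')$ and $\sigma(s')>0$, take $r=\sigma(s')$ in (2.16). This shows that $f_{k+1}$ is $(1+11(k+1)\theta)$-Lipschitz.

For $e\in\mathcal E_z$, take $r=\rho_{k+1}(z)$. At either endpoint of $e$ we have $|\sigma-r|\le9Lt_z$ and $\sigma\le9Lr$. Therefore

$$|\Delta_ef_{k+1}-E_u\Delta_ea_{Q(z)}|\le C\theta L^2t_z.$$

Squaring, using Jensen's inequality and noting that $\sum b_zt_z\le M\hat B$, we obtain

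$$\mathcal D(f_{k+1})\le E_u\sum_Q\mathcal D_Q(a_Q)+C\theta L^4M\hat B.$$

Since $\mathcal D(f_0)\le CL^3M\hat B$, the sum of (2.15) telescopes to give

$$E_{k,u}\sum_Q\mathcal D_Q(f_k-a_Q)\le CL^4M\hat B(K^{-1}+\theta).$$

The Cauchy–Schwarz inequality and the choice of $K$ and $\theta$ now yield (2.14).

*Step 4: comparison with the Wasserstein distance.* Let $\nu$ be the empirical measure of $S$. For $y\in\mathbb R^S$ and an array $V=(V_q(\cdot))$, define

$$\Phi(y,V)=\max_{(v,a)\text{ compatible}}\Big\{\sum_sy_s(v(s)-\nu v)+\sum_qV_q(a_{Q(q)})-D(v,a)\Big\}.$$

Put $y_s=\xi(\pi^{-1}s)$, so that $\sum_sy_s=0$. We show that

$$|\bar E\Phi(y,U)-R|\le C\varepsilon_0(R+\hat B)+Y.\tag{2.17}$$

For compatible $(v,a)$ and $x\in z$, put

$$o(x)=\sum_{e\in\mathcal E_z}|\Delta_e(v-a_{Q(z)})|+2\varepsilon_0t_z.$$

By (2.12), $|v-a_{Q(z)}|\le\varepsilon_0t_z$ on $S^*$. Thus, within a cell $q$, replacing $v$ by $a_{Q(q)}$ changes $c_v(x,x')$ by at most $o(x)+o(x')$, and changes $h_v^\pm(x)$ by at most $o(x)$. It follows that

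$$\sum_q|U_q(v)-U_q(a_{Q(q)})|\le D(v,a)+\Xi,\tag{2.18}$$

where

$$\Xi=\sum_zt_z\big[CL^2(\Pi_z+\lambda_z-b_z)_++2\varepsilon_0(\Pi_z+\lambda_z)\big].$$

Given $S$, the $P_z$ are independent. By (2.11), $\bar E\Xi$ has conditional mean at most $C\varepsilon_0B$ and conditional variance at most $CB$. So $\bar E\Xi\le C\varepsilon_0\hat B+Y$.

For the lower bound in (2.17), take a 1-Lipschitz $f:\mathcal X\to[0,1]$ with $\xi f=\|\xi\|$. Apply Step 3 to its restriction to $S$, and put $g=f-f_k\circ\pi$. Since $f_k=f$ on $S^k\supset S^*$, we have

$$\pm g\le h_{f_k}^\pm,\qquad g(x)-g(x')\le c_{f_k}(x,x').$$

Integrating these inequalities in (2.8) gives $(\Pi_q-\Lambda_q)g\le U_q(f_k)$. Hence

$$\|\xi\|\le\Phi(y,U)+2D(f_k,a)+\Xi,$$

and the lower bound follows from (2.14).

For the upper bound, let $\gamma$ be an optimal coupling of $\Pi$ and $\Lambda$. It is independent of the data and of the auxiliary randomness, and

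$$\bar E\int d\,d\gamma=R,\qquad\bar E\int\tilde d\,d\gamma\le R+2B.$$

Call $(x,x')$ *exceptional* if it is short but not regular, or if one of

$$\tilde d/t(x),\qquad\tilde d/t(x'),\qquad n(\pi x,\pi x')$$

lies in $(L,L']$. The latter event occurs for at most three schemes. If a pair is short and $n(\pi x,\pi x')>L'$, then $S'$ meets the ball defining that count except with probability $\exp(-2^{-i_*}L')\le\varepsilon_0$. When it does, both atoms are anchored. Thus each pair is exceptional with conditional probability at most $4\varepsilon_0$.

In (2.8), use the restriction of $\gamma$ to the short or exceptional pairs in $q\times q$. Then

$$\xi(v\circ\pi)+\sum_qU_q(v)\le\int\chi\,d\gamma.$$

Here $\chi(x,x')$ is $v(\pi x)-v(\pi x')$ plus $c_v(x,x')$ for a retained pair, or plus $h_v^+(x)+h_v^-(x')$ for any other pair. There are three cases, and in each the bound is independent of $v$.

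(a) The pair is retained. If it is regular, $\chi=d$. Otherwise it is exceptional and $\chi\le C\tilde d$.

(b) The pair is short or exceptional, but lies in different cells. With $\rho=\min(\rho_k(x),\rho_k(x'))$ we have $\chi\le C\tilde d+8\rho$. Since $|\rho_j(x)-\rho_j(x')|\le5\tilde d$, the probability over $u$ of separation is at most $10\theta\tilde d/\rho$. For a short pair this is at most $10\theta L$. The expected contribution is therefore at most $C\varepsilon_0\tilde d$.

(c) The pair is neither short nor exceptional. Then one endpoint, say $x'$, has $t(x')<\tilde d/L'$. By (2.9) and (2.12), $d(x',S^*)\le2\varepsilon_0\tilde d$ and $\rho_k(x')\le8\varepsilon_0\tilde d$. If also $t(x)<\tilde d/L'$, then $\chi\le d+C\varepsilon_0\tilde d$. Otherwise $\tilde d\le Lt(x)$, so the atom of $x$ is anchored. Using the point of $S^*$ nearest to $x'$ in $h_v^+(x)$ gives the same bound. If the endpoints are interchanged, use $h_v^-$.

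Integrating and applying (2.18) completes the proof of (2.17).

*Step 5: estimating the local terms.* Let $V_q(a)$ be the expectation of $U_q(a)$ over $\Pi$. The cells and the families $\mathcal A_Q$ are independent of $\Pi$ and of the third sample. Apply Lemma 5 to the third sample, after dividing the costs by $8Lq_+$, with

$$\kappa=\varepsilon_0L^{-1}e^{-1/\theta}2^{-i_k}.$$

This gives estimates $\hat V_q(a)$. By (2.12), $\sum_qq_+\Lambda(q)\le e^{1/\theta}2^{i_k+3}B$. Also $\sum_{q:Q(q)=Q}q_+\le2Q_+$ and $\sum_qq_+\le C'$. A union bound over $\mathcal A_Q$ in each cell, followed by Minkowski's inequality for the excesses, gives

$$\sum_q\max_{a\in\mathcal A_{Q(q)}}\big(|U_q(a)-V_q(a)|+|\hat V_q(a)-V_q(a)|\big)\le C\varepsilon_0B+C^{(k)}\sum_QQ_+\log|\mathcal A_Q|+Y.\tag{2.19}$$

The constant $C^{(k)}$ depends on $\varepsilon,L,\theta,i_k$, but not on $i_{k+1}$ or $i_*$.

Let $F$ be the $\bar E$-average of $C^{(k)}$ times the right side of (2.13). It is a statistic. We can now specify the indices left open in Step 2. By Lemma 3, we may choose $i_1,\ldots,i_K$ successively, and $i_*$ after $\tau$, so large that

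$$EF\le\varepsilon R+C'.\tag{2.20}$$

Thus, for any first argument, replacing $U$ by $V$, or $V$ by $\hat V$, changes $\bar E\Phi$ by at most $C\varepsilon_0\hat B+F+Y$.

*Step 6: estimating the linear term.* Let $\|\cdot\|_\nu$ and $\hat\Gamma$ be $\|\cdot\|$ and $\Gamma(S)$ with the centering $\mu f$ replaced by $\nu f$. Then $\hat\Gamma$ is a statistic, and (2.2) holds in this seminorm. Since $\hat\Gamma\le\Gamma(S)+C\sqrt m\,W(\mu,\nu)$, Lemma 2 gives

$$\sqrt A\,E\hat\Gamma\le C\sqrt A\,\delta^{1/4}R=C\varepsilon R.\tag{2.21}$$

The function $\Phi(\cdot,V)$ is 2-Lipschitz for $\|\cdot\|_\nu$.

Replace the size of $\Pi$ by a Poisson variable of mean $N$, adding or deleting observations. The resulting change in $y$ has conditional expected seminorm at most

$$2R(\lceil\sqrt N\rceil)+\sqrt N\,W(\mu,\nu)+4B/\sqrt N.$$

For large $N$, the first term is at most $\varepsilon R$ by Lemma 2, and the last is at most $\varepsilon_0B$. The middle term is negligible, because $NEW(\mu,\nu)^2\le Nr_m\le C'R$.

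Put $\lambda_s=\Lambda(\pi^{-1}s)$ and $y_s^0=g_s\sqrt{\lambda_s}$, with independent standard normal $g_s$. By (2.1) and (2.2),

$$|\bar E\Phi(y,V)-\bar E\Phi(y^0,V)|\le C(\varepsilon R+\varepsilon_0\hat B+\hat\Gamma)+Y.\tag{2.22}$$

Let $P'_s$ count the points of the third sample in $\pi^{-1}s$, and put $\hat y_s=g_s\sqrt{AP'_s}$. Given $S$, the differences $\eta_s=\sqrt{AP_s'}-\sqrt{\lambda_s}$ are independent with $L_5$ norms at most $C\sqrt A$. By (2.2) and (2.21),

$$E|\Phi(\hat y,V)-\Phi(y^0,V)|\le C\varepsilon R.\tag{2.23}$$

We also need a lower bound with a negligible remainder. Insert the maximizer $(v,a)$ for $\Phi(y^0,V)$ into $\Phi(\hat y,V)$. This gives

$$\bar E\Phi(\hat y,V)-\bar E\Phi(y^0,V)\ge\sum_sc_s\eta_s,\qquad c_s=\bar E[g_s(v(s)-\nu v)].$$

The $c_s$ do not depend on the third sample, and $|c_s|\le1$. Changing the signs of the $g_s$ and using (2.2) shows that $\sum|c_s|\le C\hat\Gamma$. Given the first two samples, $\sum c_s\eta_s$ therefore has mean at least $-C\sqrt A\,\hat\Gamma$ and variance at most $CA\hat\Gamma$. Hence

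$$\bar E\Phi(\hat y,V)\ge\bar E\Phi(y^0,V)-C\sqrt A\,\hat\Gamma-Y.\tag{2.24}$$

Finally, for a large absolute constant $C_0$, define

$$N\hat r_N=\bar E\Phi(\hat y,\hat V)+C_0\big(\varepsilon_0\hat B+F+\sqrt A\,\hat\Gamma\big).$$

This depends on the observations only through their mutual distances. By (2.17), (2.19), (2.22) and (2.24),

$$R-N\hat r_N\le C\varepsilon R+Y.\tag{2.25}$$

For $R\ge1$, Chebyshev's inequality gives $P(Y>\varepsilon R)\le C'/R$, which proves (1.8). For $R<1$, (1.8) is trivial.

Using (2.23) in place of (2.24), together with (2.10), (2.20) and (2.21), we get $E(N\hat r_N)\le(1+C\varepsilon)R+C'$. By (2.25), $E(R-N\hat r_N)_+\le C\varepsilon R+C'$. These two bounds imply (1.7). □

## 3. Proof of Theorem 1.

Use Theorem 2 with $\alpha^2$ in place of $\varepsilon$, and let $C'$ be its constant. The final batch is independent of the forecasts, so the risk is $Er_{N_I}$.

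If $r_{N_i}>(1+3\alpha)w'$, then stopping at stage $i$ requires $\hat r_{N_i}<(1-\alpha^2)r_{N_i}$. By (1.8), for $C_1$ large enough,

$$Er_{N_I}\le(1+3\alpha)w'+C'\sum_iN_i^{-1}\le(1+4\alpha)w'\le(1+\varepsilon)w.$$

This proves (1.4).

Since $r_n\to0$, there is a first $j$ with $N_j\ge n^*_{w'}$. For large $C_1$ we have $N_{i+1}\le(1+2\alpha)N_i$, and so $N_j\le(1+2\alpha)n^*_{w'}+N_1$. For $i\ge j$, (1.7) and Markov's inequality give

$$P\{\hat r_{N_i}>(1+\alpha)w'\}\le\frac{\alpha^2w'+C'/N_1}{\alpha w'}\le2\alpha.$$

The forecasts are independent. Thus $I$ is finite almost surely, and

$$EN_I\le N_j\sum_{l\ge0}\{2\alpha(1+2\alpha)\}^l\le(1+4\alpha)N_j.$$

The forecasts use at most $\alpha^2\sum_{i\le I}N_i\le2\alpha N_I$ observations. Therefore

$$ET_w\le(1+10\alpha)n^*_{w'}+2N_1.$$

Because $nr_n$ is nondecreasing, $n^*_{w'}\le\lceil n_w^*/(1+10\alpha)\rceil$. This gives $ET_w\le n_w^*+2+2N_1$, and (1.5) follows. □

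## REFERENCES

BOBKOV, S. G. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probab. Theory Related Fields* **170** 229–262.

BOEDIHARDJO, M. T. (2025). Optimality of empirical measures as quantizers. arXiv:2508.02615.

BONIS, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* **178** 827–860.

CHOW, Y. S. and ROBBINS, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.* **36** 457–462.

DUDLEY, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** 40–50.

EFROMOVICH, S. (1995). Sequential nonparametric estimation with assigned risk. *Ann. Statist.* **23** 1376–1392.

FIGUEIREDO, E., ADAMS, S. and LAURENTI, L. (2026). Efficient distribution learning with error bounds in Wasserstein distance. arXiv:2602.08063.

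GENANS, F. and WINTENBERGER, O. (2026). Geometry-aware optimal transport: Fast intrinsic dimension and Wasserstein distance estimation. arXiv:2602.04335.

GOLDMAN, M. and TREVISAN, D. (2021). Convergence of asymptotic costs for random Euclidean matching problems. *Probab. Math. Phys.* **2** 341–362.

GOOD, I. J. and TOULMIN, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43** 45–63.

KLEITMAN, D. J. and WINSTON, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41** 167–172.

KLUSOWSKI, J. M. and WU, Y. (2018). Counting motifs with graph sampling. In *Proc. 31st Conference on Learning Theory*.

KUNDU, S. and MARTINSEK, A. T. (1997). Bounding the $L_1$ distance in nonparametric density estimation. *Ann. Inst. Statist. Math.* **49** 57–78.

LEE, J. R. and NAOR, A. (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* **160** 59–95.

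MARTINSEK, A. T. (1992). Using stopping rules to bound the mean integrated squared error in density estimation. *Ann. Statist.* **20** 797–806.

MAURER, A. (2022). Concentration of the missing mass in metric spaces. arXiv:2206.02012.

NGUYEN, H. N. and ONAK, K. (2008). Constant-time approximation algorithms via local improvements. In *Proc. 49th IEEE Symposium on Foundations of Computer Science*.

ORLITSKY, A., SURESH, A. T. and WU, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113** 13283–13288.

SZEMERÉDI, E. (1978). Regular partitions of graphs. In *Problèmes Combinatoires et Théorie des Graphes* 399–401. CNRS, Paris.

VALIANT, G. and VALIANT, P. (2016). Instance optimal learning of discrete distributions. In *Proc. 48th ACM Symposium on Theory of Computing*.

VELDT, N. (2024). Growing a random maximal independent set produces a 2-approximate vertex cover. In *Proc. SIAM Symposium on Simplicity in Algorithms*.

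WEED, J. and BACH, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* **25** 2620–2648.
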